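# Optimal Cycle Complexity of Small-Memory Incremental Algorithms for Randomly Ordered Separable Convex Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The $m$ Lipschitz convex components of a sum on an $n$-dimensional cube are shuffled once and then read cyclically by an algorithm with little memory. We study how many cycles are needed to find a nearly stationary point, where the residual slope is at most that of $s$ components, up to a small inverse-polynomial error in value. For fixed $n$, when $s$ and the memory are sufficiently large powers of $\log m$, the answer is $(n+o(1))\log_2\log_2 m$. For larger $s$ we obtain nearly matching bounds with leading term $n\log_2(\log m/\log s)$. If the minimum is sharp with modulus at least $\mathrm{poly}(n,\log m)$ times the Lipschitz constant of one component, the same number of cycles gives inverse-polynomial accuracy, using subgradients only. The lower bound holds for all algorithms with the given memory, already on duals of generalized assignment problems with a sharp optimum. Arithmetic is not counted.

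**Keywords** Separable convex optimization; Incremental subgradient algorithm; Random order; Cycle complexity; Assignment problem

## 1 Introduction

This paper concerns the problem

$$\min_{x\in X} f(x):=\sum_{i=1}^m f_i(x),\qquad X:=[0,1]^n, \tag{1.1}$$

where the $f_i:\mathbb R^n\to\mathbb R$ are convex and $C$-Lipschitz, and $m$ is much larger than $n$. The main example is the Lagrangian dual of a problem in which $m$ jobs share $n$ resources. Then $x$ is a price vector, and a subgradient of $f$ is the difference between supply and demand.

An ordinary first-order algorithm reads all the components before it moves. The incremental subgradient algorithm moves after each one:

$$x\leftarrow P_X(x-\alpha g_i),\qquad g_i\in\partial f_i(x),\qquad i=1,\dots,m. \tag{1.2}$$

One such sweep is a *cycle*. Nedić and Bertsekas [2] combined (1.2) with the dynamic step size of Goffin and Kiwiel [3]. Yang and Wang [1] gave two further rules and proved that their record values converge. On a random assignment problem with $n=4$ and $m=800$, their rules came close to the optimal value in about ten cycles in the best runs. This raises a question that the analysis of individual rules cannot settle: how few cycles does the best incremental algorithm need to find the prices?

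We keep two features of this setting. The order is random but fixed, as it is for independently generated data, and the algorithm stores far less than the whole problem. We call $x\in X$ *$(s,\varepsilon)$-stationary* if

$$f(y)\ge f(x)-sC\|y-x\|-\varepsilon C\qquad\forall y\in X. \tag{1.3}$$

For the assignment problem, this says that the prices balance supply and demand up to about $s$ jobs. It also identifies the solution when the minimum is *sharp*, that is, when

$$f(x)-f(x^*)\ge sC\|x-x^*\|\qquad\forall x\in X. \tag{1.4}$$

Indeed, under (1.4) every $(s/2,\varepsilon)$-stationary point has error at most $2\varepsilon C$.

Our main result follows from Theorems 3.2 and 4.1 below. All logarithms are to base 2.

**Theorem 1.1.** *Fix $n\ge1$, $a\ge3\cdot2^n$ and $b\ge2n+3$. Let $K^*$ be the least number of cycles in which an incremental algorithm with $\log^b m$ bits of memory can find an $(s,m^{-a})$-stationary point of every instance of (1.1), with probability at least $2/3$ over the order and its own random choices. For all sufficiently large $m$ and all $s\in[\log^9m,\,m]$,*

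$$n\log\frac{\log m}{\log s+(\log\log m)^3}-n\ \le\ K^*\ \le\ n\log\frac{\log m}{\log s}+2n+4 .$$

*In particular, $K^*=(n+o(1))\log\log m$ if $s$ in this range is polylogarithmic in $m$.*

For problems satisfying (1.4) with $s\ge\mathrm{poly}(n,\log(m/\varepsilon))$, Theorem 3.1 reaches error $\varepsilon C$ within the same number of cycles. It uses only subgradients, and its memory is polynomial in $n$ and $\log(m/\varepsilon)$. The lower bound holds for these problems too. By comparison, the estimates of [2] give $O((m/s)^2\log(m/\varepsilon))$ cycles for (1.2) when the optimal value is known, and ordinary cutting-plane methods take $O(n\log(m/\varepsilon))$ cycles. The lower bounds for shuffled gradient methods surveyed in [4] concern particular algorithms.

The closest earlier results are for the median, where $n=1$ and $f_i(x)=|x-a_i|$. Answering a question of Munro and Paterson [5], Guha and McGregor [6] found it with polylogarithmic memory in $O(\log\log m)$ cycles in random order. They also showed that an adversarial order forces $\Omega(\log m/\log\log m)$ cycles. The bound $\Omega(\log\log m)$ for random order is due to Chakrabarti, Jayram and Pătraşcu [7]; see also [8], and [9] for one cycle. Low-dimensional linear programs with many constraints are treated in [10, 11]. To our knowledge, neither a doubly logarithmic bound for (1.3) with general convex components nor the necessity of the factor $n$ has been published.

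Our algorithms combine the control variate of Johnson and Zhang [12] with the accuracy certificates of Nemirovski, Onn and Rothblum [13]. The new part is the analysis. The shape of the current sublevel set controls the sampling error, and each unfinished round halves a product of $n$ logarithms describing this shape. The lower bound chains $n$ median constructions of the kind used in [7, 8], and applies an argument of Viola and Wigderson [14].

Section 2 fixes the model and collects three tools. Section 3 presents the algorithms and their analysis. Section 4 treats the assignment problem and proves the lower bound, and Section 5 concludes.

## 2 Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean. We write $c$ for absolute constants and $c_n$ for constants depending only on $n$. Their values may change between statements.

The components are arranged once in a uniformly random order, and every cycle visits them in this order. An *incremental algorithm with $S$ bits* knows the parameters of the task and the number of visits made so far. During a visit it may compute anything from the current component. Between visits it retains $S$ bits. Any $m$ consecutive visits meet each component exactly once.

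The first tool is Bernstein's inequality, which holds for sampling without replacement by [15, Theorem 4].

**Proposition 2.1.** *Let $Z_1,\dots,Z_m\in[-2,2]$, let $W$ be a uniformly random set of $L$ indices, and let $\ell>0$. With probability at least $1-2e^{-\ell}$,*

$$\Big|\sum_{i\in W}Z_i-\frac Lm\sum_{i=1}^mZ_i\Big|\le\Big(2\ell\,\frac Lm\sum_{i=1}^mZ_i^2\Big)^{1/2}+3\ell .$$

A *slice* is a subset of $X$ obtained by fixing some coordinates, possibly none or all. The second tool is the certificate produced by the center-of-gravity method; compare [13].

**Proposition 2.2.** *Let $Y_1=Y$ be a slice, $0<\delta<1$ and $T\ge2n\log(1/\delta)$. For $l=1,\dots,T$, let $\hat x_l$ be the centroid of $Y_l$, let $v_l$ be any vector with $\|v_l\|\le4m$, and put $Y_{l+1}=\{y\in Y_l:\langle v_l,y-\hat x_l\rangle\le0\}$. Then some probability vector $(\lambda_l)$ satisfies*

$$\sum_l\lambda_l\langle v_l,\hat x_l-y\rangle\le4m\sqrt n\,\delta\qquad\forall y\in Y. \tag{2.1}$$

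*Proof.* Otherwise the minimax theorem gives $y\in Y$ with $\langle v_l,\hat x_l-y\rangle>4m\sqrt n\,\delta$ for every $l$. Then every cut is proper, and $y+\delta(Y-y)\subseteq Y_{T+1}$. Grünbaum's theorem [16] says that a proper cut through the centroid retains at most a fraction $1-1/e$ of the volume. Hence $\delta^n\le(1-1/e)^T<\delta^n$, a contradiction. □

The third tool will count the cycles.

**Proposition 2.3.** *Let $M$ be positive definite, with eigenvalues $\mu_j$ and orthonormal eigenvectors $u_j$. Suppose that the eigenvalues $\mu_j'$ of $M+ww^{\mathsf T}$ are less than $1$, and that $\langle w,u_k\rangle^2\ge\sqrt{\mu_k}$ for some $k$. Then*

$$\prod_j\log(1/\mu_j')\le\frac12\prod_j\log(1/\mu_j).$$

*Proof.* Put $\tilde\mu_k=\sqrt{\mu_k}$ and $\tilde\mu_j=\mu_j$ for $j\ne k$. In the basis $(u_j)$, the principal minor of $M+ww^{\mathsf T}$ indexed by $J$ equals

$$\Big(1+\sum_{j\in J}\frac{\langle w,u_j\rangle^2}{\mu_j}\Big)\prod_{j\in J}\mu_j\ \ge\ \prod_{j\in J}\tilde\mu_j .$$

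By Cauchy interlacing, this minor is at most the product of the $|J|$ largest $\mu_j'$.

List the numbers $\log(1/\mu'_j)$ and $\log(1/\tilde\mu_j)$ in increasing order as $(\zeta'_j)$ and $(\tilde\zeta_j)$. They are positive, and we have shown that every initial partial sum of $(\zeta'_j-\tilde\zeta_j)$ is nonpositive. The weights $1/\tilde\zeta_j$ are nonincreasing, so summation by parts gives

$$\sum_j\ln(\zeta'_j/\tilde\zeta_j)\le\sum_j(\zeta'_j-\tilde\zeta_j)/\tilde\zeta_j\le0.$$

Finally, $\prod_j\tilde\zeta_j=\frac12\prod_j\log(1/\mu_j)$. □

## 3 Incremental algorithms with dynamic anchors and convergence properties

Dividing the components by $C$, we assume throughout this section that $C=1$. Let $2\le s\le m$ and $0<\varepsilon\le1$, and put $\tau=\log(2nm/\varepsilon)$.

Each algorithm has an internal accuracy $\varepsilon_0$. Let $\delta$ be the largest power of two not exceeding $\varepsilon_0/(36nm)$, and set

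$$T=2n\log\frac1\delta,\qquad R=\Big\lceil n\log\frac{2\log m}{\log s}\Big\rceil+n+1,\qquad L=\Big\lfloor\frac m{TR}\Big\rfloor .$$

In both algorithms $\log(1/\delta)=O(\tau)$, so $T,R=O(n\tau)$. The hypotheses of our theorems ensure that $L\ge1$.

The *grid* is $X\cap\delta\mathbb Z^n$. From now on, the fixed coordinates of a slice lie in $\delta\mathbb Z$. Fix a selection $g_i(x)\in\partial f_i(x)$ that does not depend on the order, and put $g=\sum_ig_i$. An *anchor* is a probability distribution $\lambda$ on the grid. Any quantity indexed by grid points is extended to anchors by averaging; for example, $g_i(\lambda)=\sum_x\lambda_xg_i(x)$.

**Algorithm 3.1.**

**Step 0** Set $\varepsilon_0=\varepsilon$ and $Y=X$. Let $\lambda$ be the point mass at $0$. Perform $R$ *rounds*, each consisting of Steps 1–3, and return the last $\bar x$.

**Step 1** Compute $g(\lambda)$ during the next $m$ visits.

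**Step 2** Make $T$ cuts in $Y$ as in Proposition 2.2. For the $l$th cut, let $x_l\in Y$ be a grid point nearest to $\hat x_l$, let $W_l$ consist of the next $L$ components visited, and take

$$v_l=g(\lambda)+\frac mL\sum_{i\in W_l}\big(g_i(x_l)-g_i(\lambda)\big). \tag{3.1}$$

**Step 3** Choose weights $(\lambda'_l)$ satisfying (2.1) by a fixed rule. Replace $\lambda$ by the anchor with these weights on $x_1,\dots,x_T$, and set $\bar x=\sum_l\lambda'_lx_l$.

The rounds use $R(m+TL)\le(R+1)m$ visits. Sums are accumulated with $O(\tau)$ bits per entry, so that each $v_l$ is computed with error at most $\delta$. The points and weights of a round can be recovered from its slice and its computed vectors $v_l$. Thus $O(Tn\tau)=O(n^2\tau^2)$ bits suffice. Allowing for both kinds of rounding in (2.1), the exact vectors (3.1) satisfy

$$\sum_l\lambda'_l\langle v_l,x_l-y\rangle\le9m\sqrt n\,\delta\le\varepsilon_0/4\qquad\forall y\in Y. \tag{3.2}$$

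Without sharpness, the iterates may keep moving along a nearly flat direction. The second algorithm then freezes a coordinate, trying all possible choices in parallel.

It works with the Moreau envelopes

$$F_i(x)=\min_{y\in\mathbb R^n}\Big\{f_i(y)+\frac{\|x-y\|^2}{2\alpha}\Big\},\qquad\alpha=\frac{\varepsilon}{2m},\qquad F=\sum_iF_i.$$

Each $F_i$ is convex and 1-Lipschitz, has a $(1/\alpha)$-Lipschitz gradient, and satisfies $f_i-\alpha/2\le F_i\le f_i$; see [17].

**Algorithm 3.2.**

**Step 0** Set $\varepsilon_0=\varepsilon^2/(10\sqrt n\,m^2)$. A *plan* prescribes, after each of the first $R-1$ rounds, either no action or a pair $(j,h)$. Here $j$ is a coordinate not used before, and $h\in\{\pm1,\pm\frac12,\dots,\pm\delta\}$.

**Step 1** For all plans in parallel, run Algorithm 3.1 on the $F_i$ with this $\varepsilon_0$. When the plan prescribes $(j,h)$, round $\bar x_j$ to $\delta\mathbb Z$, add $h$, and fix the $j$th coordinate of $Y$ at this value. Keep the anchor. Discard the plan if the value is outside $[0,1]$.

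**Step 2** In $m$ further visits, compute for each output $x$ a vector $G$ within $\delta$ of $\nabla F(x)$. Return an output that passes the test

$$\langle G,x-y\rangle\le s\|x-y\|+\varepsilon/2\qquad\forall y\in X. \tag{3.3}$$

There are at most $c_n\tau^{2n}$ plans, so $c_n\tau^{2n+2}$ bits suffice.

We first prove three lemmas that serve both algorithms. For each slice $Y$, fix a minimizer $x^*$ of $f$ on $Y$ and subgradients $g_i^*\in\partial f_i(x^*)$ such that $\langle\sum_ig_i^*,y-x^*\rangle\ge0$ on $Y$. These choices do not depend on the order. For $E>0$ define

$$\Delta(y)=f(y)-f(x^*),\qquad Q_E=\{y\in Y:\Delta(y)\le E\},\qquad B_E=(Q_E-Q_E)/E.$$

By convexity,

$$B_E\subseteq B_{E'}\subseteq(E/E')B_E\qquad(0<E'\le E). \tag{3.4}$$

In particular, $B_E$ varies continuously with $E$. For $\rho>0$, let $E(Y,\rho)$ be the least $E\ge\varepsilon_0$ with $\operatorname{diam}Q_E\le\rho E$. If $E\ge E(Y,\rho)$, every vector in $B_E$ has norm at most $\rho$.

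For a grid point $x\in X$, put

$$r_x(y)=f(y)-f(x)-\langle g(x),y-x\rangle\ge0,\qquad V_x(w)=\sum_i|\langle g_i(x)-g_i^*,w\rangle|.$$

Let $\ell_i$ and $\ell_i^*$ be the linearizations of $f_i$ at $x$ and $x^*$ with slopes $g_i(x)$ and $g_i^*$. Then $|\ell_i-\ell_i^*|\le(f_i-\ell_i)+(f_i-\ell_i^*)$, and $\sum_i(f_i-\ell_i^*)\le\Delta$ on $Y$. Evaluating at two points gives

$$V_x(y-y')\le r_x(y)+r_x(y')+\Delta(y)+\Delta(y')\qquad\forall y,y'\in Y. \tag{3.5}$$

We call an anchor *$E$-accurate on $Y$* if $r_\lambda\le2\Delta+E$ on $Y$. Its support need not lie in $Y$. By (3.5), such an anchor satisfies

$$V_\lambda(w)\le8\qquad\forall w\in B_E. \tag{3.6}$$

A *window* $W$ is the set of components met in $L$ consecutive visits. Its sampling error is

$$e_{W,x}=\frac mL\sum_{i\in W}(g_i(x)-g_i^*)-\sum_{i=1}^m(g_i(x)-g_i^*).$$

**Lemma 3.1.** *There is $\kappa\ge1$ with $\kappa=O(n^3\tau^3)$ such that, with probability at least $1-1/m$,*

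$$|\langle e_{W,\lambda},w\rangle|\le\sqrt{\kappa\|w\|V_\lambda(w)}+\kappa\|w\| \tag{3.7}$$

*simultaneously for all slices, windows, anchors and $w\in\mathbb R^n$.*

*Proof.* Fix a slice, a starting position for the window, a grid point $x$, and a vector $w$ in a $(1/m)$-net of the unit sphere. There are at most $\delta^{-cn}$ such choices.

Apply Proposition 2.1 to $Z_i=\langle g_i(x)-g_i^*,w\rangle$ with $\ell=cn\log(1/\delta)$. Here $\sum_iZ_i^2\le2V_x(w)$ and $m/L\le2TR$. A union bound gives (3.7) for all these choices, with $\kappa=O(TR\ell)$.

Since $\|e_{W,x}\|\le4m$ and $V_x$ is $2m$-Lipschitz, the bound extends to the whole sphere after $\kappa$ is multiplied by a constant. Homogeneity extends it to all $w$, and Jensen's inequality extends it to all anchors. □

We assume (3.7) for the rest of this section. The remaining analysis is deterministic, so it does not matter that the anchors depend on the order.

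**Lemma 3.2.** *Let $\kappa\rho\le2^{-12}$ and $E\ge E(Y,\rho)$. Suppose that a round on $Y$ starts from an $E$-accurate anchor $\lambda$. Then there is $E'\in[E(Y,\rho),E]$ such that:*

(i) *the new anchor is $E'$-accurate on $Y$, and $\bar x\in Q_{E'}$;*

(ii) *if $E'>E(Y,\rho)$, then $|\langle e_{W,\lambda},w\rangle|=1/16$ for some window $W$ and some $w\in B_{E'}$.*

*Proof.* By (3.6) and (3.7), every window and every $w\in B_E$ satisfy

$$|\langle e_{W,\lambda},w\rangle|\le\sqrt{8\kappa\rho}+\kappa\rho\le1/16.$$

Let $E'$ be the least number in $[E(Y,\rho),E]$ for which the bound $1/16$ holds on $B_{E'}$ for all windows. Continuity gives (ii).

To prove (i), let $x=x_l$, $W=W_l$ and $y\in Y$, and put $\sigma=\Delta(x)+\Delta(y)+2E'$. By (3.4), $x-x^*\in\max\{\Delta(x),E'\}B_{E'}$, and likewise for $y$. Hence $x-y\in\sigma B_{E'}$, so

$$\|x-y\|\le\rho\sigma,\qquad|\langle e_{W,\lambda},x-y\rangle|\le\sigma/16.$$

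By (3.7), the inequality $\sqrt{uv}\le u+v/4$, and (3.5) with $y'=x$,

$$|\langle e_{W,x},x-y\rangle|\le\tfrac14V_x(y-x)+2\kappa\rho\sigma\le\tfrac14\big(r_x(y)+\Delta(x)+\Delta(y)\big)+\sigma/16 .$$

Now $v_l=g(x)+e_{W,x}-e_{W,\lambda}$ and $\langle g(x),x-y\rangle=r_x(y)+\Delta(x)-\Delta(y)$. Therefore

$$\langle v_l,x_l-y\rangle\ge\tfrac34r_{x_l}(y)+\tfrac58\Delta(x_l)-\tfrac{11}8\Delta(y)-\tfrac14E'.$$

Average with the weights $\lambda'_l$. By (3.2), convexity and $\varepsilon_0\le E'$,

$$\tfrac34r_{\lambda'}(y)+\tfrac58\Delta(\bar x)\le\tfrac{11}8\Delta(y)+\tfrac12E'\qquad\forall y\in Y.$$

Both terms on the left are nonnegative. Thus $r_{\lambda'}\le2\Delta+E'$ on $Y$, and the choice $y=x^*$ gives $\Delta(\bar x)\le E'$. □

Call a round *unfinished* if $E'>E(Y,\rho)$. To count such rounds, we follow an ellipsoid inside a multiple of $B_E$. Suppose that $\bar\Gamma\ge1$ and $\bar\rho>0$ satisfy

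$$\Lambda\bar\Gamma\bar\rho\le s^{-1/2},\qquad\text{where }\Lambda:=2^{12}n^2\kappa\bar\Gamma. \tag{3.8}$$

This implies $\kappa\bar\rho\le2^{-12}$. For an ellipsoid $\mathcal E$ centered at $0$ that spans the direction space of $Y$, with semiaxes $\beta_j$, define

$$\Phi(\mathcal E)=\sum_j\log\frac{2\log(1/(\Lambda\beta_j))}{\log s}.$$

If $\mathcal E\subseteq\bar\Gamma B_E$, where $E\ge E(Y,\rho)$ and $\rho\le\bar\rho$, then $\beta_j\le\bar\Gamma\bar\rho$. By (3.8), every term of $\Phi(\mathcal E)$ is then nonnegative.

**Lemma 3.3.** *Suppose that the round in Lemma 3.2 is unfinished and that $\rho\le\bar\rho$. Let $\mathcal E\subseteq\Gamma B_E$ with $\Gamma^2+1\le\bar\Gamma^2$. Then there is an ellipsoid $\mathcal E'\subseteq\sqrt{\Gamma^2+1}\,B_{E'}$ with $0\le\Phi(\mathcal E')\le\Phi(\mathcal E)-1$.*

*Proof.* Take $W$ and $w$ from Lemma 3.2(ii). Let $u_j$ be the unit axis directions of $\mathcal E$, and put $M=\sum_j\beta_j^2u_ju_j^{\mathsf T}$. The support function of $\mathcal E$ is $\sqrt{u^{\mathsf T}Mu}$. Let $\mathcal E'$ be the ellipsoid associated in the same way with $M+ww^{\mathsf T}$. Since $B_E\subseteq B_{E'}$ and $\pm w\in B_{E'}$, comparing support functions gives the stated inclusion.

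By (3.6), $V_\lambda(u_j)\le8\bar\Gamma/\beta_j$. Also $\kappa\le1/\bar\rho\le\bar\Gamma/\beta_j$. So (3.7) gives $|\langle e_{W,\lambda},u_j\rangle|\le4\sqrt{\kappa\bar\Gamma/\beta_j}$, and

$$\frac1{16}=|\langle e_{W,\lambda},w\rangle|\le4\sum_j|\langle w,u_j\rangle|\sqrt{\kappa\bar\Gamma/\beta_j}.$$

Hence $\langle w,u_k\rangle^2\ge\beta_k/\Lambda$ for some $k$. Apply Proposition 2.3 to $\Lambda^2M$ and $\Lambda w$. Its eigenvalue hypothesis follows from (3.8) and the inclusion. The conclusion is $\Phi(\mathcal E')\le\Phi(\mathcal E)-1$. □

Initially the anchor is $E$-accurate on $X$ for $E=2m\sqrt n$. For this value $Q_E=X$, and $E\ge E(X,\rho)$ whenever $\rho\ge1/m$. We start with $\Gamma=1$ and the ball $\mathcal E$ of radius $1/E$, for which

$$\Phi(\mathcal E)\le n\log\frac{2\log m}{\log s}\le R-n-1. \tag{3.9}$$

### 3.1 Convergence result for Algorithm 3.1

**Theorem 3.1.** *Suppose that (1.4) holds with $c\,n^{12}\tau^8\le s\le m$. With probability at least $1-1/m$, Algorithm 3.1 returns $\bar x$ with $f(\bar x)-f(x^*)\le\varepsilon C$. It uses at most*

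$$n\log\frac{\log m}{\log s}+2n+3$$

*cycles, $O(n^2\tau^2)$ bits, and $O(n\tau)$ subgradients per visit.*

*Proof.* Take $\rho=\bar\rho=2/s$ and $\bar\Gamma=\sqrt{R+1}$. Then $\Lambda\bar\Gamma=O(n^6\tau^4)$, so (3.8) holds. By (1.4), $\operatorname{diam}Q_E\le\rho E$ for all $E$, so $E(X,\rho)=\varepsilon$.

By Lemma 3.3 and (3.9), the $R$ rounds cannot all be unfinished. Hence some round has $E'=\varepsilon$. By Lemma 3.2, so does every later round, and the last $\bar x$ lies in $Q_\varepsilon$. The run takes at most $R+1$ cycles. □

### 3.2 Convergence result for Algorithm 3.2

We first show that freezing a suitable coordinate preserves the progress already made. Primes on $Q$, $B$ and $\Delta$ refer to the new slice.

**Lemma 3.4.** *Let $\rho\ge1/m$ and $E=E(Y,\rho)>\varepsilon_0$. Let $\lambda$ be $E$-accurate on $Y$, and let $\bar x\in Q_E$. Let $j$ be a coordinate in which $Q_E$ has its largest width $\omega$. Then $\omega\ge\rho E/\sqrt n$, and some pair $(j,h)$ produces a slice $Y'=\{y\in Y:y_j=\xi\}$ such that:*

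(i) *$Q_E$ contains points with $y_j\ge\xi+\omega/16$ and points with $y_j\le\xi-\omega/16$;*

(ii) *$\min_{Y'}f\le\min_Yf+E$, the anchor $\lambda$ is $3E$-accurate on $Y'$, and $E(Y',2\rho)\le3E$;*

(iii) *$B_E\cap\{w:w_j=0\}\subseteq48B'_{3E}$.*

*Proof.* By continuity $\operatorname{diam}Q_E=\rho E$, so $\omega\ge\rho E/\sqrt n\ge16\delta$. Let $|h|$ be a power of two in $[\omega/8,\omega/4]$. Choose its sign to point from $\bar x_j$ toward the farther end of the range of $y_j$ on $Q_E$. This gives (i).

In particular, $Y'$ meets $Q_E$. Hence $\Delta\le\Delta'+E$ on $Y'$, and $r_\lambda\le2\Delta'+3E$ there. Moreover $Q'_{3E}\subseteq Q_{4E}$, whose diameter is at most $4\rho E\le2\rho\cdot3E$. This proves (ii).

For (iii), let $p,p'\in Q_E$ with $p_j=p'_j$. By (i), there are $y\in Q_E$ and $\theta\in[1/16,1]$ with $\theta p_j+(1-\theta)y_j=\xi$. Both $\theta p+(1-\theta)y$ and $\theta p'+(1-\theta)y$ lie in $Q_E\cap Y'\subseteq Q'_{3E}$. Thus $p-p'\in16\cdot3E\,B'_{3E}$. □

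**Theorem 3.2.** *Let $c_n\tau^8\le s\le m$. For every instance of (1.1), Algorithm 3.2 returns an $(s,\varepsilon)$-stationary point with probability at least $1-1/m$. It uses at most*

$$n\log\frac{\log m}{\log s}+2n+4$$

*cycles and $c_n\tau^{2n+2}$ bits.*

*Proof.* The run takes at most $R+2$ cycles. A point that passes (3.3) satisfies (1.3), because $F$ is convex, $f-\varepsilon/4\le F\le f$ and $\delta\sqrt n\le\varepsilon/4$. It remains to find a plan whose output passes. We apply the preceding lemmas to the $F_i$.

*Choice of the plan.* Put

$$H=16\sqrt n\,(17\cdot3^n)^n,\qquad\rho_k=2^kH/s,\qquad\bar\rho=\rho_n,\qquad\bar\Gamma=48^n\sqrt{R+1}.$$

Then (3.8) holds if $c_n$ is large enough. On a slice with $k$ fixed coordinates we use $\rho=\rho_k$. After each round we proceed as follows.

- If the round is unfinished, we take no action and update $\mathcal E$ by Lemma 3.3.
- If $E'=E(Y,\rho)>\varepsilon_0$, we use the pair $(j,h)$ of Lemma 3.4 and continue with accuracy $3E'$. We replace $\mathcal E$ by its section $\{w\in\mathcal E:w_j=0\}$ and $\Gamma$ by $48\Gamma$. The semiaxes of the section interlace those of $\mathcal E$, and the terms of $\Phi$ are nonnegative, so $\Phi$ does not increase.
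- If $E'=\varepsilon_0$, we take no further action. All later rounds also have $E'=\varepsilon_0$.

Throughout the $R$ rounds, $\Gamma\le\bar\Gamma$. The first case occurs at most $R-n-1$ times by (3.9), and the second at most $n$ times. So the third case is reached.

Let $X=Y^0\supset\dots\supset Y^q$ be the slices used, and let $z$ minimize $F$ on $Y^q$. The output $\bar x$ and $z$ both lie in the final set $Q_{\varepsilon_0}$. Hence $\|\bar x-z\|\le\bar\rho\varepsilon_0\le\varepsilon_0$.

*The slope at $z$.* Let $d$ be $\nabla F(z)$ with its entries in the free coordinates of $Y^q$ replaced by zero. Since $X$ is a cube and $z$ is optimal on $Y^q$,

$$\langle d,y-z\rangle\le\langle\nabla F(z),y-z\rangle\le F(y)-F(z)\qquad\forall y\in X. \tag{3.10}$$

For $k<q$, let $E_k$, $j_k$, $\omega_k$ and $Q^k$ be the level, coordinate, width and sublevel set used in leaving $Y^k$. Lemma 3.4(ii) gives $E_{k+1}\le3E_k$ for $k+1<q$, and

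$$0\le F(z)-\min_{Y^k}F\le E_k+\dots+E_{q-1}\le3^nE_k .$$

Thus every $y\in Q^k$ satisfies $F(y)-F(z)\le E_k$ and, by (3.4), $\|y-z\|_\infty\le3^n\omega_k$. It also agrees with $z$ in the coordinates $j_0,\dots,j_{k-1}$.

By Lemma 3.4(i), we can choose $y\in Q^k$ with $d_{j_k}(y_{j_k}-z_{j_k})\ge|d_{j_k}|\omega_k/16$. Then (3.10) and $E_k/\omega_k\le\sqrt n/\rho_0$ give

$$|d_{j_k}|\le\frac{16\sqrt n}{\rho_0}+16\cdot3^n\sum_{k<l<q}|d_{j_l}|.$$

Backward induction yields $\|d\|\le\|d\|_1\le H/\rho_0=s$. By (3.10),

$$\langle\nabla F(z),z-y\rangle\le s\|z-y\|\qquad\forall y\in X.$$

Finally, $\nabla F$ is $(2m^2/\varepsilon)$-Lipschitz and bounded by $m$. Replacing $z$ by $\bar x$ and $\nabla F(z)$ by $G$ therefore costs at most

$$2m\varepsilon_0+\sqrt n\,(2m^2\varepsilon_0/\varepsilon+\delta)\le\varepsilon/2.$$

So $\bar x$ passes (3.3). □

## 4 The assignment problem

As in [1, 2], job $i$ has cost $a_{ij}$ and needs time $p_{ij}$ on machine $j$, whose capacity is $t_j$. Besides machines $1,\dots,n$, we allow a machine $0$ of unlimited capacity, with price $x_0:=0$. We measure costs in units of a price cap, so that $x\in X$. The negative of the Lagrangian dual function has components

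$$f_i(x)=\frac1m\sum_{j=1}^nt_jx_j-\min_{0\le j\le n}\{a_{ij}+p_{ij}x_j\}. \tag{4.1}$$

Let $C$ bound the norms of the slopes of their affine pieces. The prices found by Algorithm 3.2 coordinate the jobs in the following sense.

**Corollary 4.1.** *Let Algorithm 3.2 return $x$ for (4.1). From $x$, the capacities and its own data, each job can compute a fractional assignment $(y_{ij})_j$ such that*

$$\sum_i\Big(\sum_j(a_{ij}+p_{ij}x_j)y_{ij}-\min_j\{a_{ij}+p_{ij}x_j\}\Big)\le\varepsilon C.$$

*For $j\ge1$, the load $\sum_ip_{ij}y_{ij}$ is at most $t_j+(s+1)C$ if $x_j\le1-\varepsilon$, and at least $t_j-(s+1)C$ if $x_j\ge\varepsilon$.*

*Proof.* Take $C=1$. The vector $\nabla F_i(x)$ is a subgradient of $f_i$ at the proximal point, which is within $\alpha$ of $x$. It is therefore a convex combination of the slopes active there. Let $y_{ij}$ be the weights. At $x$, each of these pieces is within $2\alpha=\varepsilon/m$ of $f_i(x)$, which gives the first claim.

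The $j$th entry of $\nabla F(x)$ is $t_j$ minus the load. The other claims follow from (3.3) by changing $x_j$ by $\pm\varepsilon$. □

We now show that the leading term in Theorems 3.1 and 3.2 cannot be improved, even for (4.1).

### 4.1 A communication lemma

Consider a complete $\nu$-ary tree with levels $0,\dots,K$. Each node at a level below $K$ has a label in $\{1,\dots,\nu\}$ that points to one of its children. Nodes at level $K$ have labels in $\{1,2\}$. The *value* of a node is the label at level $K$ reached by following the pointers.

Players $0,\dots,K$ act in this order and share random coins. Player $j$ sees all labels except those at level $j$, and sends one message to player $j+1$. Player $K$ must announce the value of the root.

The next lemma is a form of the theorem of Viola and Wigderson [14]. We include their argument to make the dependence on $K$ explicit.

**Lemma 4.1.** *If messages of $S'\ge1$ bits give success probability at least $3/5$ on every input, then $\nu\le c\,4^KS'$.*

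*Proof.* Repeat the protocol $O(K+1)$ times in parallel, take a majority, and fix the coins. This gives a deterministic protocol with messages of $\sigma=O((K+1)S')$ bits and error at most $2^{-K-3}$ on uniform labels. Put $q=2^{K+2}(K+1)(\sigma+1)$, and suppose that $\nu\ge64q$.

We claim the following for each $j\le K$. There are $r_j=(q/2)^j$ distinct nodes at level $j$ and a deterministic protocol for players $j,\dots,K$ that uses only the labels at levels at least $j$. It has messages of $q^j\sigma$ bits and finds all $r_j$ values with a probability $P_j$ such that

$$\log(1/P_j)\le q^j\big(2^{-K-2}+j(\sigma+1)/q\big)\le r_j/2. \tag{4.2}$$

The case $j=0$ is clear. For the induction step, draw $q$ independent labelings of level $j$, and run the protocol on each with the same deeper labels. By Jensen's inequality, all runs succeed with probability at least $P_j^q$.

The runs select $qr_j$ children of the given nodes. Each selection repeats an earlier one with conditional probability at most $q/\nu\le1/64$. So at least half are repeats with probability at most $2^{qr_j}64^{-qr_j/2}\le P_j^q/2$. We can therefore fix the $q$ labelings so that at least $r_{j+1}$ distinct children are selected and all runs succeed with probability at least $P_j^q/2$.

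Player $j$ sends the same message in every run. Replace it by the best constant message, and let the remaining players carry out all $q$ runs. Then $P_{j+1}\ge2^{-1-q^j\sigma}P_j^q$, which proves the claim.

For $j=K$, the only player sees nothing, so $P_K\le2^{-r_K}$. This contradicts (4.2). Hence $\nu<64q\le c\,4^KS'$. □

### 4.2 The lower bound

**Theorem 4.1.** *Let $m\ge16$, $s,S\ge1$ and $0<\varepsilon\le m^{-3\cdot2^n}$. Consider the instances of (4.1) that have $C=2$ and satisfy (1.4). An incremental algorithm with $S$ bits that finds an $(s,\varepsilon)$-stationary point of each such instance with probability at least $2/3$ needs at least $nk$ cycles, where*

$$k=\Big\lfloor\log\frac{\log m}{\log s+c_n\log\log m\cdot\log(S\log m)}\Big\rfloor .$$

*In particular, this applies to algorithms that achieve $f(x)-f(x^*)\le\varepsilon C$.*

*Proof.* The assertion is trivial if $nk\le1$. Suppose that $K=nk-1\ge1$ cycles suffice. Put $S'=S+\lceil\log(Km+1)\rceil$, and choose an integer $\nu\ge2$, of order $4^KS'$, that violates the conclusion of Lemma 4.1. Extend the tree by an unlabeled level $K+1=nk$, so that labels at level $K$ also point to children.

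We encode the labels in an instance where each price depends on $k$ more levels than the previous one. We then let the players simulate the algorithm.

*Step 1: a median gadget.* Put $m_0=4\lceil s\rceil+6$ and, for $h=1,\dots,k$,

$$N_h=900K\nu^{2K+2}m_{h-1}^2,\qquad m_h=2N_h+(2\nu-1)m_{h-1}.$$

Let $v$ be a node at level $(r-1)k$, where $1\le r\le n$, and consider its subtree of height $k$. Give $v$ the interval $[0,1]$, and divide each node's interval equally among its children. Form a multiset $U_v$ of $m_k$ points as follows.

- A node of height $0$ contributes $m_0$ copies of the midpoint of its interval.
- A node of height $h\ge1$ with label $z$ contributes $N_h+(\nu-z)m_{h-1}$ copies of its left endpoint and $N_h+(z-1)m_{h-1}$ copies of its right endpoint.

Within the subtree of a node of height $h\ge1$, the points not belonging to the selected child's subtree number $N_h+(\nu-1)m_{h-1}$ on each side of it. Let $u_v^*$ be the midpoint reached by following the pointers from $v$. It has multiplicity $m_0$, with equally many points on each side. Consequently $\varphi_v(y)=-\frac{m_k}2y+\sum_{u\in U_v}(y-u)_+$ satisfies

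$$\varphi_v(y)\ge\varphi_v(u_v^*)+\frac{m_0}2|y-u_v^*|\qquad\forall y\in\mathbb R. \tag{4.3}$$

With $A=2000K\nu^{2K+2}$, we have $Am_h\le(Am_{h-1})^2$. There are at most $A$ gadgets, so they contain at most $(Am_0)^{2^k}$ points in all. Since $K\le n\log\log m$,

$$\log(Am_0)\le\log s+c_n\log\log m\cdot\log(S\log m).$$

By the choice of $k$, the total number of points is at most $m$. In particular $\nu^k\le m$.

*Step 2: chaining the gadgets.* We attach a price $\xi_v\in[0,1]$ to each node at level $rk$, so that distinct nodes at that level have prices at least $\gamma_r$ apart. The root has price $0$, and $\gamma_0=1$. Put

$$\psi(y)=\frac{4y-y^2}{4m},\qquad L_v(y)=\psi(y)+\frac{(y-\xi_v)^2}{4m},\qquad\eta_r=\frac{\gamma_{r-1}^2}{8m}.$$

The function $L_v$ is the tangent to $\psi$ at $\xi_v$. Its intercept is nonnegative, and its slope lies in $[1/(2m),1/m]$.

Let $v$ be at level $(r-1)k$, and let $v'$ be a node of height $0$ in its gadget, with midpoint $u$. Set $\xi_{v'}=\psi(\xi_v)+\eta_ru$. Prices from the same gadget differ by at least $\eta_r\nu^{-k}$. Prices from different gadgets differ by at least $\gamma_{r-1}/(2m)-\eta_r\ge\eta_r$. So we may take $\gamma_r=\gamma_{r-1}^2/m^3$, and then

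$$\gamma_n=m^{-3(2^n-1)}>2\varepsilon .$$

None of these prices depends on the labels.

For each $v$ at level $(r-1)k$ and each $u\in U_v$, create a job of *type $r$*. On machine $r$ it has cost $0$ and time $1$. On machine $r-1$ its cost is $L_v(0)+\eta_ru$ and its time is the slope of $L_v$. On the other machines it has cost $2$ and time $0$. Its minimum in (4.1) is then

$$\min\{x_r,\ L_v(x_{r-1})+\eta_ru\}\qquad(x\in X).$$

Add jobs with zero costs and times until there are $m$ jobs. Let $t_r$ be the number of jobs of type $r$ minus $m_k/2$. These capacities do not depend on the labels, and $C=2$ is a valid bound. On $X$ we have $f(x)=\sum_{r=1}^n\phi_r(x_{r-1},x_r)$, where

$$\phi_r(x_{r-1},x_r)=-\frac{m_k}2x_r+\sum_{v\text{ at level }(r-1)k}\ \sum_{u\in U_v}\big(x_r-L_v(x_{r-1})-\eta_ru\big)_+ .$$

Let $v_r$ be the node at level $rk$ on the path from the root, and put $x_r^*=\xi_{v_r}$. For every other node $v$ at the level of $v_{r-1}$,

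$$L_v(x^*_{r-1})\ge\psi(x^*_{r-1})+2\eta_r>x_r^*.$$

The terms of $\phi_r$ belonging to these nodes are nonnegative and vanish at $(x_{r-1}^*,x_r^*)$. Hence (4.3), after rescaling, gives

$$\phi_r(x^*_{r-1},x_r)\ge\phi_r(x^*_{r-1},x^*_r)+\frac{m_0}2|x_r-x_r^*|.$$

Also $\phi_r$ is 1-Lipschitz in its first argument. Summing over $r$, we obtain

$$f(x)-f(x^*)\ge(m_0/2-1)\|x-x^*\|_1\ge(2s+2)\|x-x^*\|.$$

So (1.4) holds, and every $(s,\varepsilon)$-stationary point is within $\varepsilon$ of $x^*$. Player $K$ knows the path down to level $K$, and hence knows the two possible values of $x_n^*$. Since $\gamma_n>2\varepsilon$, any such point tells that player the value of the root.

*Step 3: simulation.* Give each job an independent uniform time $\theta\in(0,1]$, and visit it at times $\theta,\theta+1,\dots,\theta+K-1$. This produces a uniformly random fixed order. Divide $(0,K]$ into consecutive intervals $I_0,\dots,I_K$ of length $p=K/(K+1)$. Each job is visited at most once in $I_j$, with probability $p$.

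Consider a node at level $j\le K$. It has positive height $h$ in exactly one gadget, where it contributes two kinds of jobs, one for each endpoint. Their numbers are $N_h+d_1$ and $N_h+d_2$, with $d_1+d_2\le\nu m_{h-1}$. Only $d_1$ and $d_2$ depend on the label.

A binomial law is unimodal, so shifting it by one changes it in total variation by its largest mass. For $\mathrm{Bin}(N,p)$ this mass is at most $(Np(1-p))^{-1/2}$. Adding an independent $\mathrm{Bin}(d,p)$ variable therefore gives

$$\|\mathrm{Bin}(N+d,p)-\mathrm{Bin}(N,p)\|_{\rm TV}\le\frac{dp}{\sqrt{Np(1-p)}}=d\sqrt{K/N}.$$

Given their numbers, the visits in $I_j$ have independent uniform times. Thus the visits of this node's jobs in $I_j$ have a law within

$$\nu m_{h-1}\sqrt{K/N_h}=\nu^{-K}/30$$

of the *reference law* obtained with $d_1=d_2=0$. The reference law does not depend on the label.

Independently for each labeled node, the shared coins first draw a reference sample. For each possible label, they then draw times for all the node's jobs with the correct law, coupled so that the visits in the node's interval $I_j$ equal the reference sample except with probability $\nu^{-K}/30$. They also draw times for the midpoint jobs and the added jobs. The actual labels select a correctly distributed sequence of visits.

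Player $j$ runs the algorithm through $I_j$, using the reference samples for level $j$ and the actual labels for all other levels. The player passes on the memory state and the visit count, which take $S'$ bits. If the visit counts are inconsistent, the players answer arbitrarily.

There are at most $2\nu^K$ labeled nodes, so the simulation is exact except with probability $1/15$. The protocol therefore succeeds on every input with probability at least $2/3-1/15=3/5$. This contradicts the choice of $\nu$. □

*Proof of Theorem 1.1.* With $\varepsilon=m^{-a}$ we have $\tau=O(\log m)$. For large $m$, both $c_n\tau^8\le s$ and $c_n\tau^{2n+2}\le\log^bm$, so Theorem 3.2 gives the upper bound. With $S=\log^bm$, we also have $c_n\log\log m\cdot\log(S\log m)\le(\log\log m)^3$ for large $m$. Theorem 4.1 gives the lower bound. □

## 5 Conclusions

In fixed dimension $n$, with a fixed random order and sufficient polylogarithmic memory, the stationarity problem of Theorem 1.1 with polylogarithmic $s$ takes $(n+o(1))\log\log m$ cycles. Each additional price costs as many cycles as finding a median, to leading order, and the generalized assignment problem already attains this worst case.

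The results are asymptotic in $m$ and give no useful bound at the size of the experiments in [1]. Our algorithms use cutting planes, and we do not claim these rates for a step size rule in (1.2). It remains open whether the memory and the smallest admissible $s$ in Theorem 3.2 can be made polynomial in $n$, as they are in Theorem 3.1.

## References

[1] Yang, D., Wang, X.: Incremental subgradient algorithms with dynamic step sizes for separable convex optimizations. Preprint

[2] Nedić, A., Bertsekas, D.P.: Incremental subgradient methods for nondifferentiable optimization. SIAM J. Optim. **12**(1), 109–138 (2001)

[3] Goffin, J.L., Kiwiel, K.C.: Convergence of a simple subgradient level method. Math. Program. **85**(1), 207–211 (1999)

[4] Emmanouilidis, K.: Random reshuffling: general analysis and improved rates. arXiv:2612.42798

[5] Munro, J.I., Paterson, M.S.: Selection and sorting with limited storage. Theoret. Comput. Sci. **12**, 315–323 (1980)

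[6] Guha, S., McGregor, A.: Stream order and order statistics: quantile estimation in random-order streams. SIAM J. Comput. **38**(5), 2044–2059 (2009)

[7] Chakrabarti, A., Jayram, T.S., Pătraşcu, M.: Tight lower bounds for selection in randomly ordered streams. Proc. SODA (2008)

[8] Chakrabarti, A., Cormode, G., McGregor, A.: Robust lower bounds for communication and stream computation. Theory Comput. **12** (2016)

[9] McGregor, A., Valiant, P.: The shifting sands algorithm. Proc. SODA (2012)

[10] Chan, T.M., Chen, E.Y.: Multi-pass geometric algorithms. Discrete Comput. Geom. **37**, 79–102 (2007)

[11] Assadi, S., Karpov, N., Zhang, Q.: Distributed and streaming linear programming in low dimensions. Proc. PODS (2019); arXiv:1903.05617

[12] Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. Proc. NIPS (2013)

[13] Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**(1), 52–78 (2010)

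[14] Viola, E., Wigderson, A.: One-way multiparty communication lower bound for pointer jumping with applications. Combinatorica **29**(6), 719–743 (2009)

[15] Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**, 13–30 (1963)

[16] Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10**, 1257–1261 (1960)

[17] Beck, A.: First-Order Methods in Optimization. SIAM, Philadelphia (2017)
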